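\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{\bf dist}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Convergence Proof for the iBPDCA]{A Short Convergence Proof for the Inertial Bregman Proximal DC Algorithm with a Sharp Inertial Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf Abstract.}
We revisit the convergence theorem of Pan, Zhou, He and Ling for their inertial Bregman proximal algorithm in generalized difference-of-convex (DC) programming. That theorem allows inertial parameters up to $1$, and we show that it is false as stated. We prove both of its conclusions, finite length and convergence to a critical point, under one additional hypothesis: the inertial parameters have upper limit below an explicit threshold $\alpha^\star$. The proof is short and self-contained. A single comparison inequality supplies all the estimates on the iterates, and the Kurdyka-{\L}ojasiewicz property is used at one point only. The threshold cannot be raised, since above it the algorithm cycles on a semialgebraic problem in $\RR^3$.

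\noindent{\bf Keywords.} DC programming; inertial method; Bregman distance; Kurdyka-{\L}ojasiewicz property; periodic orbit.

\noindent{\bf 2020 Mathematics Subject Classification.} 65K10, 90C26.\par}

\section{Introduction}

This paper concerns the generalized difference-of-convex (DC) program
\begin{equation}\label{problem}
\min_{x\in\RR^n}\ \Phi(x):=f(x)-g(x)+h(x),\qquad h=h^+-h^-,
\end{equation}
in which $f$ is proper and lower semicontinuous (typically convex), $g$ is convex, and $h^\pm$ are smooth.

The classical DC algorithm \cite{PDLT97} linearizes $g$ by means of a subgradient. Banert and Bo\c{t} \cite{BB19} replaced the choice of a subgradient by a proximal step on the conjugate $g^*$, and based their analysis on a primal-dual function, which for \eqref{problem} is
\begin{equation}\label{Theta}
\Theta(x,\xi):=f(x)+h(x)+g^*(\xi)-\langle \xi,x\rangle .
\end{equation}
DC methods with extrapolation or Bregman distances were studied, for example, in \cite{HZ22,TFT22,WCP18}. Pan, Zhou, He and Ling \cite{PZHL24} combined these devices in the inertial Bregman proximal DC algorithm (iBPDCA). Their main result \cite[Theorem 3.6]{PZHL24} asserts that, under a Kurdyka-{\L}ojasiewicz (K{\L}) condition, every bounded run with inertial parameters $\alpha_k\in[\alpha_{\min},1]$ has finite length and converges to a critical point. Their argument, the only one we know for this algorithm, has the pattern of \cite{BST14,PS16}. Four lemmas treat the descent, the subdifferential and the cluster set for a merit function in four blocks of variables, and a uniformized K{\L} inequality is then applied.

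The statement cannot be proved at its printed strength, because it is false. Both conclusions fail already for polyhedral convex $f$ and $g$, with $h=0$ and the Euclidean kernel (Section \ref{Sec:counter}). We therefore determine how much inertia is admissible, and give a short proof on that range. With $\alpha^\star$ defined by \eqref{threshold} below, the results are as follows.
\begin{itemize}
\item If $\limsup_k\alpha_k<\alpha^\star$, both conclusions of \cite[Theorem 3.6]{PZHL24} hold, and its other hypotheses can be weakened (Theorem \ref{thm:main} and Remark \ref{rem:compare}).
\item If $\alpha^\star<\alpha_{\min}\le1$, there is a problem with the same constants on which the iterates cycle for every choice of $\alpha_k\in[\alpha_{\min},1]$ (Theorem \ref{thm:cycle}).
\end{itemize}
The simplification comes from viewing the new pair of iterates as a global minimizer of $\Theta$ plus a smooth remainder (Lemma \ref{lem:key}). Fermat's rule then gives the subgradient bound, and comparison with the previous pair gives descent. A passage to the limit gives both the limiting value and criticality. We need no analysis of a lifted merit function or of the cluster set, no uniformization, and no abstract convergence theorem.

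Several ingredients are known. The closest analysis is \cite{BB19}, whose inequality (15) is a non-inertial Euclidean relative of Lemma \ref{lem:key}, used there to identify the value at cluster points. The reading of a linearization as a Bregman step appears in \cite{FFS23}, among other places. Adding a squared step to the objective is the standard energy for inertial methods \cite{OCBP14,ZK93}, and trapping the iterates near one cluster point is the method of \cite{ABRS10,ABS13,OCBP14}. We absorb the squared step by adding a square root to the desingularizing function, an idea found in \cite[Proposition 2.9]{KMT25}; see also \cite{JLL23,LP18,WW21}. Cycles on regular polygons, produced by squared distance functions, were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut \cite{GTD23}, and our examples adapt their idea.

Section \ref{Sec:Pre} collects the standard facts that we use. Section \ref{Sec:Alg} recalls the algorithm and proves the corrected theorem. Section \ref{Sec:Ex} constructs the cycles, and Section \ref{Sec:Con} concludes.

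\section{Preliminaries}\label{Sec:Pre}

All norms are Euclidean, $\Pi_S$ is the projection onto a closed convex set $S$, and $\partial$ is the limiting subdifferential. As in \cite{PZHL24}, a point $x^\star$ is \emph{critical} for $\Phi$ if
\begin{equation*}
\big(\partial f(x^\star)+\nabla h(x^\star)\big)\cap\partial g(x^\star)\neq\emptyset .
\end{equation*}

Let $F$ be proper and lower semicontinuous, and let $R$ be continuously differentiable. Then $\partial(F+R)=\partial F+\nabla R$, and every minimizer $\bar x$ of $F+R$ satisfies \emph{Fermat's rule} $-\nabla R(\bar x)\in\partial F(\bar x)$ \cite[Exercise 8.8 and Theorem 10.1]{RW98}.

The next facts can be found in \cite{Beck17}. If $\bar x$ minimizes a $\mu$-strongly convex function $F$, then $F(x)\ge F(\bar x)+\frac\mu2\|x-\bar x\|^2$ for all $x$. If $g$ is proper, closed and convex, so is $g^*(\xi):=\sup_x\{\langle\xi,x\rangle-g(x)\}$, and $x\in\partial g^*(\xi)$ is equivalent to $\xi\in\partial g(x)$. For any differentiable $\psi$, write
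\begin{equation*}
\B_\psi(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle .
\end{equation*}
Then $|\B_\psi(x,y)|\le\frac L2\|x-y\|^2$ if $\nabla\psi$ is $L$-Lipschitz, and $\B_\psi(x,y)\ge\frac\rho2\|x-y\|^2$ if $\psi$ is $\rho$-strongly convex.

\begin{definition}[K{\L} property]\label{def:KL}
A proper lower semicontinuous function $F$ has the \emph{K{\L} property} at a point $\bar x$ with $\partial F(\bar x)\ne\emptyset$ if there are $\varsigma,\zeta>0$ and a continuous concave $\phi:[0,\zeta)\to[0,\infty)$, with $\phi(0)=0$ and with a continuous positive derivative on $(0,\zeta)$, such that
\begin{equation*}
\phi'\big(F(x)-F(\bar x)\big)\dist\big(0,\partial F(x)\big)\ge1
\end{equation*}
whenever $\|x-\bar x\|<\varsigma$ and $0<F(x)-F(\bar x)<\zeta$. It is a \emph{K{\L} function} if this holds at every such $\bar x$.
\end{definition}

Proper lower semicontinuous semialgebraic functions are K{\L} functions (see \cite{ABRS10,BST14}). We use this only for the examples.

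\section{Algorithm and convergence analysis}\label{Sec:Alg}

We first recall the method and the claim made about it in \cite{PZHL24}, and then prove the corrected statement.

\subsection{Algorithm: iBPDCA}

Fix $\beta,\tau>0$, a kernel $\psi$, parameters $\alpha_k\in[0,1]$ and a starting pair $(x^0,\xi^0)$, and put $x^{-1}=x^0$. For $k\ge0$, the iBPDCA computes $\hx^k=x^k+\alpha_k(x^k-x^{k-1})$ and
\begin{align}
\xi^{k+1}&=\arg\min_{\xi}\Big\{g^*(\xi)-\langle\hx^k,\xi\rangle+\frac\beta2\|\xi-\xi^k\|^2\Big\},\label{xistep}\\
x^{k+1}&\in\arg\min_{x}\Big\{f(x)+h^+(x)-\langle x-\hx^k,\xi^{k+1}+\nabla h^-(\hx^k)\rangle+\tau\B_\psi(x,\hx^k)\Big\}.\label{xstep}
\end{align}
We write $\omega=(x,\xi)$, and $\{\omega^k\}$ denotes any sequence satisfying these relations.

\begin{remark}[The original statement]\label{rem:original}
In \cite[Theorem 3.6]{PZHL24}, $g$ is finite, $\inf\Phi>-\infty$, the gradients $\nabla h^\pm$ are $L_h^\pm$-Lipschitz, and $\psi$ is $\rho$-strongly convex with $L_\psi$-Lipschitz gradient. The parameters satisfy $\alpha_k\in[\alpha_{\min},1]$, $\beta>\frac12$, $\tau L_\psi>L_h^-$ and
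\begin{equation}\label{rule}
\delta=\frac{\tau L_\psi-L_h^-}{2[(1-\epsilon)+(1+\epsilon)\alpha_{\min}^2]},\qquad
\tau=\frac{2(L_h^-)^2+L_h^-+1+2(1+\epsilon)\delta}{2\rho},
\end{equation}
where $\alpha_{\min},\epsilon\in(0,1)$. It is also assumed that $\{\omega^k\}$ is bounded and that
\begin{equation*}
\widehat\Theta(x,\xi,x',\xi'):=\Theta(x,\xi)+\delta\|x-x'\|^2+\eta\|\xi-\xi'\|^2,\qquad \eta=\frac{2\beta-1}{2(1+\epsilon)},
\end{equation*}
is a K{\L} function. The conclusions are that $\sum_k\|\omega^{k+1}-\omega^k\|<\infty$ and that $\{x^k\}$ converges to a critical point of $\Phi$.
\end{remark}

\subsection{Convergence analysis}

The following assumptions are in force throughout this subsection.

\begin{assumption}\label{ass:1}
$f$ is proper and lower semicontinuous, and $g$ is proper, closed and convex.
\end{assumption}
\begin{assumption}\label{ass:2}
$h^\pm$ are continuously differentiable, and $\nabla h^-$ is $L_h^-$-Lipschitz.
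\end{assumption}
\begin{assumption}\label{ass:3}
$\psi:\RR^n\to\RR$ is $\rho$-strongly convex, $\nabla\psi$ is $L_\psi$-Lipschitz, and $\tau\rho>L_h^-$.
\end{assumption}

Put $\kappa:=\tau\psi+h^-$, $m:=\tau\rho-L_h^->0$ and $M:=\tau L_\psi+L_h^-$. Then $\nabla\kappa$ is $M$-Lipschitz, and
\begin{equation}\label{mM}
\frac m2\|x-y\|^2\le\B_\kappa(x,y)\le\frac M2\|x-y\|^2 .
\end{equation}
If $f+h^++\tau\psi$ is strongly convex, let $\mu$ be a modulus; otherwise let $\mu=0$. The \emph{threshold} $\alpha^\star$ is the positive root $a$ of
\begin{equation}\label{threshold}
\gamma a^2+2ma=m+\mu,\qquad\text{where}\quad\gamma:=M-m+\frac1{2\beta}.
\end{equation}
We measure the steps by
\begin{equation*}
d^k:=x^k-x^{k-1},\qquad e^k:=\xi^k-\xi^{k-1},\qquad r_k:=\|d^k\|+\|d^{k+1}\|+\|e^{k+1}\| .
\end{equation*}
The two subproblems enter the analysis only through the next lemma.

\begin{lemma}\label{lem:key}
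For all $k\ge0$ and all $\omega=(x,\xi)$,
\begin{equation}\label{key}
\Theta(\omega^{k+1})+\frac\mu2\|x-x^{k+1}\|^2\le\Theta(\omega)+R_k(\omega),
\end{equation}
where $R_k(\omega):=\B_\kappa(x,\hx^k)-\B_\kappa(x^{k+1},\hx^k)+\langle x-\hx^k+\beta e^{k+1},\xi-\xi^{k+1}\rangle$. In particular, $\Theta(\omega^{k+1})$ is finite and, with $C:=M+1+\beta$,
\begin{equation}\label{slope}
\dist\big(0,\partial\Theta(\omega^{k+1})\big)\le Cr_k .
\end{equation}
\end{lemma}

\begin{proof}
Up to a constant, the objective in \eqref{xstep} is $\Theta(\cdot,\xi^{k+1})+\B_\kappa(\cdot,\hx^k)$. It differs from $f+h^++\tau\psi$ by an affine function, so
\begin{equation*}
\Theta(\omega^{k+1})+\frac\mu2\|x-x^{k+1}\|^2\le\Theta(x,\xi^{k+1})+\B_\kappa(x,\hx^k)-\B_\kappa(x^{k+1},\hx^k).
\end{equation*}
By \eqref{xistep}, $\hx^k-\beta e^{k+1}\in\partial g^*(\xi^{k+1})$, and the subgradient inequality gives
\begin{equation*}
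\Theta(x,\xi^{k+1})\le\Theta(x,\xi)+\langle x-\hx^k+\beta e^{k+1},\xi-\xi^{k+1}\rangle .
\end{equation*}
This proves \eqref{key}. Since $R_k(\omega^{k+1})=0$, the point $\omega^{k+1}$ minimizes $\Theta+R_k$. Hence $\partial\Theta(\omega^{k+1})$ contains
\begin{equation*}
-\nabla R_k(\omega^{k+1})=\big(\nabla\kappa(\hx^k)-\nabla\kappa(x^{k+1}),\ \hx^k-x^{k+1}-\beta e^{k+1}\big),
\end{equation*}
and \eqref{slope} follows from $\|x^{k+1}-\hx^k\|\le r_k$.
\end{proof}

\begin{lemma}\label{lem:descent}
If $\limsup_k\alpha_k<\alpha^\star$, there are $\lambda,c>0$ such that $E_k:=\Theta(\omega^k)+\lambda\|d^k\|^2$ satisfies, for all large $k$,
\begin{equation}\label{descent}
E_k-E_{k+1}\ge cr_k^2\qquad\text{and}\qquad 0\le E_k-\Theta(\omega^k)\le\lambda r_{k-1}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $a$ with $\limsup_k\alpha_k<a<\alpha^\star$. By \eqref{threshold}, there is $\beta'\in(0,\beta)$ such that
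\begin{equation*}
A:=\Big(M-m+\frac1{2\beta'}\Big)a^2+ma\ <\ B:=m+\mu-ma .
\end{equation*}
For large $k$ we have $\alpha_k\le a$. Taking $\omega=\omega^k$ in \eqref{key} and using \eqref{mM}, we obtain
\begin{align*}
2\Theta(\omega^{k+1})-2\Theta(\omega^k)
&\le M\alpha_k^2\|d^k\|^2-m\|d^{k+1}-\alpha_kd^k\|^2-\mu\|d^{k+1}\|^2\\
&\qquad+2\alpha_k\langle d^k,e^{k+1}\rangle-2\beta\|e^{k+1}\|^2\\
&\le A\|d^k\|^2-B\|d^{k+1}\|^2-2(\beta-\beta')\|e^{k+1}\|^2 .
\end{align*}
In the last step we expanded the square and used
\begin{equation*}
2\alpha_k\langle d^k,d^{k+1}\rangle\le a\|d^k\|^2+a\|d^{k+1}\|^2,\quad
2\alpha_k\langle d^k,e^{k+1}\rangle\le\frac{a^2}{2\beta'}\|d^k\|^2+2\beta'\|e^{k+1}\|^2 .
\end{equation*}
Thus \eqref{descent} holds with $\lambda=\frac{A+B}4$ and $c=\frac13\min\{\frac{B-A}4,\beta-\beta'\}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold, let $\Theta$ be a K{\L} function, and let $\limsup_k\alpha_k<\alpha^\star$. If $\{\omega^k\}$ has a cluster point $\omega^\star=(x^\star,\xi^\star)$, then
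\begin{itemize}
\item[\rm(i)] $\sum_{k=0}^\infty\|\omega^{k+1}-\omega^k\|<\infty$;
\item[\rm(ii)] $x^k\to x^\star$, and $x^\star$ is a critical point of $\Phi$.
\end{itemize}
\end{theorem}

\begin{proof}
We consider only indices for which \eqref{descent} holds.

\emph{Step 1: the cluster point.} Let $\omega^{k_j+1}\to\omega^\star$. By \eqref{descent} and lower semicontinuity, $E_k$ decreases to a limit $\ell\ge\Theta(\omega^\star)>-\infty$. Hence $r_k\to0$, $\Theta(\omega^k)\to\ell$ and $\hx^{k_j}\to x^\star$. Letting $k=k_j\to\infty$ in \eqref{key} gives
\begin{equation*}
\ell\le\Theta(x,\xi)+\B_\kappa(x,x^\star)+\langle x-x^\star,\xi-\xi^\star\rangle\qquad\text{for all }(x,\xi).
\end{equation*}
At $\omega^\star$ the right side equals $\Theta(\omega^\star)\le\ell$. So $\ell=\Theta(\omega^\star)$, and $\omega^\star$ minimizes the right side. The last two terms have zero gradient at $\omega^\star$. Fermat's rule, applied jointly and in each variable, therefore yields
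\begin{equation*}
0\in\partial\Theta(\omega^\star),\qquad \xi^\star\in\partial f(x^\star)+\nabla h(x^\star),\qquad x^\star\in\partial g^*(\xi^\star).
\end{equation*}
The last inclusion means $\xi^\star\in\partial g(x^\star)$, so $x^\star$ is critical.

\emph{Step 2: finite length.} Subtracting a constant, assume $\ell=0$. Let $\varsigma,\zeta,\phi$ be given by Definition \ref{def:KL} for $\Theta$ at $\omega^\star$. If some $E_k$ vanishes, the sequence is eventually constant by \eqref{descent}, and we are done. Otherwise we may assume $0<E_k<\zeta$ for all indices considered. Define the concave function
\begin{equation*}
\varphi(t):=\frac2c\Big(C\phi(t/2)+\sqrt{2\lambda t}\Big),\qquad\text{so that}\quad c\varphi'(t)=C\phi'(t/2)+\sqrt{2\lambda/t}.
\end{equation*}
Suppose that $\|\omega^k-\omega^\star\|<\varsigma$. If $\Theta(\omega^k)\ge E_k/2$, then $C\phi'(E_k/2)\,r_{k-1}\ge1$ by the K{\L} inequality and \eqref{slope}, since $\phi'$ is nonincreasing. If not, then $\lambda r_{k-1}^2\ge E_k/2$ by \eqref{descent}. In both cases $c\varphi'(E_k)\,r_{k-1}\ge1$, and concavity gives
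\begin{equation*}
\varphi(E_k)-\varphi(E_{k+1})\ge c\varphi'(E_k)\,r_k^2\ge\frac{r_k^2}{r_{k-1}}\ge2r_k-r_{k-1}.
\end{equation*}
With $V_k:=\varphi(E_k)+r_{k-1}\ge0$, we have shown that
\begin{equation}\label{trap}
\|\omega^k-\omega^\star\|<\varsigma\quad\Longrightarrow\quad\|\omega^{k+1}-\omega^k\|\le r_k\le V_k-V_{k+1}.
\end{equation}
Since $V_k\to0$, the inequality $\|\omega^k-\omega^\star\|+V_k<\varsigma$ holds at some index $k_0$. By \eqref{trap} it passes from $k$ to $k+1$, so it holds for all $k\ge k_0$. Summing \eqref{trap} gives $\sum_{k\ge k_0}\|\omega^{k+1}-\omega^k\|\le V_{k_0}$. This proves (i). Hence $\omega^k\to\omega^\star$, and (ii) follows from Step 1.
\end{proof}

\begin{remark}\label{rem:compare}
Apart from the bound on $\alpha_k$, all hypotheses of Theorem \ref{thm:main} follow from those in Remark \ref{rem:original}. Indeed, \eqref{rule} gives $\tau\rho>(L_h^-)^2+\frac12L_h^-+\frac12>L_h^-$, and a bounded sequence has a cluster point. Moreover, $\widehat\Theta(\omega,\omega)=\Theta(\omega)$ and $\partial\widehat\Theta(\omega,\omega)=\partial\Theta(\omega)\times\{0\}$. So the K{\L} inequality for $\widehat\Theta$, restricted to the diagonal, is the K{\L} inequality for $\Theta$.
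\end{remark}

\begin{remark}
The bound on $\alpha_k$ was used only to obtain numbers $E_k$ satisfying \eqref{descent}. Suppose that a run in the setting of Remark \ref{rem:original} does satisfy the descent inequality claimed in \cite[(3.11)]{PZHL24}, namely that $E_k:=\widehat\Theta(x^k,\xi^k,\hx^k,\xi^{k-1})$ obeys
\begin{equation*}
E_k-E_{k+1}\ge\sigma\big(\alpha_k^2\|d^k\|^2+\alpha_{k+1}^2\|d^{k+1}\|^2+\|e^{k+1}\|^2\big)
\end{equation*}
for some $\sigma>0$. Then \eqref{descent} holds with $c=\sigma\alpha_{\min}^2/3$ and $\lambda=\max\{\delta,\eta\}$. The proof above therefore also covers every run on which that inequality is true, whatever the size of $\alpha_k$.
\end{remark}

\section{Cycling examples}\label{Sec:Ex}

We now show that the added hypothesis cannot be dropped and that its constant is optimal. Nothing in this section is needed for Theorem \ref{thm:main}.

\subsection{Sharpness of the threshold}

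\begin{theorem}\label{thm:cycle}
Let $\beta,\tau>0$, $0<\rho\le L_\psi$, $0\le L_h^-<\tau\rho$ and $\mu\ge0$, and suppose that $\alpha^\star<a\le1$. There are semialgebraic functions $f,g,h^\pm,\psi$ on $\RR^3$ and a starting pair $(x^0,\xi^0)$ with the following properties.
\begin{itemize}
\item[\rm(i)] Assumptions \ref{ass:1}--\ref{ass:3} hold with the given constants. Both $f$ and $f+h^++\tau\psi-\frac\mu2\|\cdot\|^2$ are convex, $g$ is finite, $\nabla h^+$ is Lipschitz, and $\inf\Phi>-\infty$.
\item[\rm(ii)] For every $\{\alpha_k\}\subseteq[a,1]$, the sequence $\{\omega^k\}_{k\ge2}$ is periodic, and $\|x^{k+1}-x^k\|$ is a positive constant for $k\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
Increasing $\mu$ slightly, we may assume $\mu>0$. Since $a>\alpha^\star$, there is $b\in(0,a)$ with $\Delta:=\gamma ab+2ma-m-\mu>0$.

\emph{Step 1: a polygon.} For a large integer $N$, put
\begin{equation*}
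t=\pi/N,\qquad z=\exp(2\ii t),\qquad w=b\exp(-\ii(1-a)t),\qquad p_\alpha=(1+\alpha)z^{-1}-\alpha z^{-2}.
\end{equation*}
Superscripts on $z$ are powers, so $z^k+\alpha(z^k-z^{k-1})=p_\alpha z^{k+1}$. Let $P\subset\mathbb C$ be the convex hull of the powers of $z$. Its normal cone at $z^k$ is $z^kK$, where $K=\{v:|\operatorname{Im}v|\le\tan t\cdot\operatorname{Re}v\}$. We claim that, for large $N$ and all $\alpha\in[a,1]$,
\begin{equation}\label{cones}
\frac{p_\alpha}w-1\in K,\qquad \frac{2p_\alpha}w+z^{-1}-1\in K,\qquad \gamma w+mp_\alpha-\mu\in K .
\end{equation}
Indeed, $p_\alpha=1-2\ii(1-\alpha)t+O(t^2)$ uniformly in $\alpha$, and hence
\begin{align*}
b\,(p_\alpha/w-1)&=(1-b)+\ii(2\alpha-1-a)t+O(t^2),\\
\tfrac b2\,(2p_\alpha/w+z^{-1}-1)&=1+\ii(2\alpha-1-a-b)t+O(t^2),\\
\gamma w+mp_\alpha-\mu&=(\gamma b+m-\mu)-\ii\big(\gamma b(1-a)+2m(1-\alpha)\big)t+O(t^2).
\end{align*}
Each right side has the form $X+\ii Yt+O(t^2)$ with $X,Y$ real. Since $|2\alpha-1-a|\le1-a$, we have $X-|Y|\ge a-b$ in the first two lines. In the third, $X-|Y|\ge\Delta$. These margins are positive and independent of $\alpha$ and $N$, which proves the claim. Fix such an $N$.

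\emph{Step 2: the data.} Identify $\RR^3$ with $\mathbb C\times\RR$, and call the last coordinate the height. Let $Q=(wP)\times\{0\}$, and let $S$ be the pyramid with base $P\times\{0\}$ and apex $(z,1)$. The function $\chi(x):=\max_{q\in Q}\{\langle q,x\rangle-\frac12\|q\|^2\}=\frac12\|x\|^2-\frac12\dist(x,Q)^2$ is convex, with $\nabla\chi=\Pi_Q$. Let $f$ be the indicator function of $S$, and set
\begin{align*}
g(x)&=\frac1{2\beta}\max_{q\in Q}\langle q,x\rangle, &\psi(x)&=\frac\rho2\|x\|^2+(L_\psi-\rho)\chi(x),\\
h^+(x)&=\frac\mu2\|x\|^2-\tau\psi(x), & h^-(x)&=L_h^-\Big(2\chi(x)-\frac12\|x\|^2\Big).
\end{align*}
These functions are semialgebraic. They satisfy (i), because $S$ is compact and both $\Pi_Q$ and $2\Pi_Q-I$ are nonexpansive. Here $g^*$ is the indicator function of $Q/(2\beta)$, and $\nabla\kappa=mI+(M-m)\Pi_Q$. Thus \eqref{xistep} and \eqref{xstep} become
\begin{equation}\label{proj}
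\begin{aligned}
2\beta\xi^{k+1}&=\Pi_Q\big(2\beta\xi^k+2\hx^k\big),\\
x^{k+1}&=\Pi_S\Big(\mu^{-1}\big[\xi^{k+1}+m\hx^k+(M-m)\Pi_Q(\hx^k)\big]\Big).
\end{aligned}
\end{equation}
Since $P\times\{0\}\subset S\subset P\times[0,1]$, we have $\Pi_S(u,s)=(\Pi_P(u),0)$ whenever $s\le0$. For fixed $u$ and large $s$, we have $\Pi_S(u,s)=(z,1)$, since then $\langle u-z,v-z\rangle\le s-1$ for all $v\in P$.

\emph{Step 3: the orbit.} The apex serves to start the motion despite $x^{-1}=x^0$. Take $x^0=(1,T)$, and define $\xi^0$ by $2\beta\xi^0+2x^0=(wz,0)$. Then $2\beta\xi^1=(wz,0)$ and $x^1=\Pi_S(u,mT/\mu)$, where $u$ does not depend on $T$. Fix $T\ge1+1/a$ so large that $x^1=(z,1)$. The height $1+\alpha_1(1-T)$ of $\hx^1$ is nonpositive. So the following statement holds for $k=1$:
\begin{quote}
the complex coordinates of $x^{k-1}$ and $x^k$ are $z^{k-1}$ and $z^k$, the height of $\hx^k$ is nonpositive, and $2\beta\xi^k=(wz^k,0)$.
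\end{quote}
Suppose it holds for some $k\ge1$. Then $\hx^k=(p_{\alpha_k}z^{k+1},s)$ with $s\le0$. The first inclusion in \eqref{cones} gives $\Pi_Q(\hx^k)=(wz^{k+1},0)$. By \eqref{proj}, the second gives $2\beta\xi^{k+1}=(wz^{k+1},0)$, and the third then gives
\begin{equation*}
x^{k+1}=\Pi_S\big(\mu^{-1}(\gamma w+mp_{\alpha_k})z^{k+1},\ ms/\mu\big)=(z^{k+1},0).
\end{equation*}
As $x^k\in S$ has nonnegative height, $\hx^{k+1}$ has nonpositive height, and the induction is complete. Thus $x^k=(z^k,0)$ and $2\beta\xi^k=(wz^k,0)$ for all $k\ge2$, which proves (ii).
\end{proof}

\subsection{A counterexample to the original statement}\label{Sec:counter}

When $f+h^+$ is convex, $h^-=0$ and $\psi=\frac12\|\cdot\|^2$, we may take $m=M=\mu=\tau$. For $a\ge0$, the condition $a<\alpha^\star$ then reads
\begin{equation*}
a^2<4\beta\tau(1-a).
\end{equation*}
Any fixed bound $a<1$ on the inertia is thus admissible once $\beta\tau$ is large. However, $\alpha^\star<1$ for all $\beta$ and $\tau$, so no choice of these two parameters admits the whole interval $[\alpha_{\min},1]$.

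For a specific instance, take
\begin{equation*}
\beta=\tau=\rho=L_\psi=\mu=1,\quad L_h^-=0,\quad \alpha_{\min}=\frac56,\quad \epsilon=\frac{25}{47},\quad \delta=\eta=\frac{47}{144}.
\end{equation*}
These values satisfy \eqref{rule}, and $\alpha^\star=2\sqrt2-2<\frac56$. The construction above, with $a=\frac56$, has $h^+=h^-=0$, $\psi=\frac12\|\cdot\|^2$, and polyhedral convex $f$ and $g$. The iterates are bounded, and $\widehat\Theta$ is semialgebraic, hence a K{\L} function. Every hypothesis in Remark \ref{rem:original} therefore holds. Yet, for every $\{\alpha_k\}\subseteq[\frac56,1]$, the sequence $\{x^k\}$ has infinite length and does not converge.

One may also replace $f$ by $\nu\dist(\cdot,S)$ with $\nu$ large, which makes $\Phi$ finite and coercive. The iterates do not change, because the proximal mapping of this function agrees with $\Pi_S$ within distance $\nu$ of $S$, and the points projected in \eqref{proj} form a bounded set.

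The error in \cite{PZHL24} occurs in the proof of Lemma 3.2 there. The term
\begin{equation*}
\tfrac12\big((L_h^-)^2-\tau\rho\big)\|x^{k+1}-\hx^k\|^2
\end{equation*}
is estimated from above by inserting an upper bound for the norm, although its coefficient is negative under \eqref{rule}.

\section{Conclusion}\label{Sec:Con}

The convergence theorem of \cite{PZHL24} needs an upper bound on the inertia. Under $\limsup_k\alpha_k<\alpha^\star$, both of its conclusions follow from one comparison inequality and a telescoping estimate at one cluster point. Whenever $\alpha^\star<1$, the polygonal cycles show that no larger threshold depending only on $\beta,\tau,\rho,L_\psi,L_h^-$ and $\mu$ is valid. For constant inertia, the only value that we leave undecided is $\alpha_k\equiv\alpha^\star$.

\end{document}
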